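# Pareto versus Stretched Exponential: Wilks' Statistic from the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malevergne, Pisarenko and Sornette (2003) stated that Wilks' statistic for testing the Pareto law against the stretched exponential (SE) is asymptotically $\chi^2$ with one degree of freedom. We give a short, elementary derivation of its limit law. After maximization over the tail index, the log-likelihood ratio is a multiple of the cumulant generating function of a bounded random variable. Cauchy's mean value theorem then expresses the statistic exactly, for every sample, as a squared score divided by a variance. No Taylor expansion, consistency argument or uniform convergence is needed.

The original statement requires one correction. The $\chi^2_1$ limit holds when the SE exponent may take either sign, as it does in the original calculation. It also holds conditionally on the fitted exponent being positive. On the printed domain of positive exponents, the unconditional limit is $\frac12\delta_0+\frac12\chi^2_1$. One argument proves all three assertions.

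**key-words:** Likelihood Ratio Test, Boundary Parameter, Pareto distribution, Weibull distribution

## 1 Motivation of the study

Power laws and stretched exponentials (Laherrère and Sornette 1998) can fit the same returns about equally well while predicting very different extreme losses. A test between them is therefore of practical value. The theorem of Wilks (1938) does not apply directly, because the Pareto law is only a limit of the SE family, reached as the exponent $c$ tends to zero.

Malevergne, Pisarenko and Sornette (2003), hereafter MPS, address this difficulty with the theorem of their Appendix D. It asserts that the doubled log-likelihood ratio, maximized over $c>0$, still has a $\chi^2_1$ limit. They argue that the root of the likelihood equation tends to zero, expand the equation in powers of $c$, solve the truncated equation and substitute the solution into the likelihood. The remainders are not estimated.

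That calculation uses the root whatever its sign, so it really concerns the maximum over all real $c$. **With the constraint $c>0$, the printed statement is false**: the statistic is exactly zero with probability tending to $1/2$. Indeed, MPS observe in their Appendix A.2 that the root is negative half of the time. We prove the $\chi^2_1$ limit for the statistic they calculate, together with the correct limit for the statistic they define. We claim no priority for the latter, which is the boundary phenomenon of Chernoff (1954). Our comments refer to the 2003 text; we have not checked the statement in the journal version (Malevergne, Pisarenko and Sornette 2005).

A rigorous proof could be drawn from general theories. One is that of likelihood ratios at a boundary (Chernoff 1954, Self and Liang 1987, Vu and Zhou 1997). The shortest route we know is the convexity method of Hjort and Pollard (1993), which applies because the log-likelihood is concave in $(\log b,c)$. Both routes localize the estimator and approximate the log-likelihood by a quadratic function, uniformly near the true parameter.

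Here an exact identity replaces these steps. Its ingredients have precedents:

- The auxiliary density we use is the empirical form of the stationary excess law of renewal theory (Cox 1962).
- Reading likelihood derivatives as moments of a tilted law is standard in Cox regression (Andersen and Gill 1982, Hjort and Pollard 1993).
- The inequality $|K'''|\le RK''$ is the modified self-concordance of Bach (2010). Ostrovskii and Bach (2021) and Liu and Harchaoui (2023) use it for finite-sample inference.
- Our mean value step is a form of the expression of a deviance through the variance function (Wedderburn 1974).
- Controlling an error by the largest observation is familiar from empirical likelihood (Owen 1990).

Our contribution is the short proof obtained by combining them.

Section 2 defines the models and the statistics, and Section 3 describes the result. Section 4 compares the proof with the other routes and draws the practical consequences. The theorem and its complete proof are in Appendix A.

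## 2 Definition of the models and of the test statistics

### 2.1 A single parametric family

Fix a known threshold $u>0$. For $b>0$ and real $c$, set

$$
f(x\mid b,c)=\frac bx\left(\frac xu\right)^{c}\exp\left[-b\int_0^{\log(x/u)}e^{ct}\,dt\right],\qquad x>u. \tag{1}
$$

1. For $c=0$, this is the Pareto density $b\,u^b/x^{b+1}$.
2. For $c>0$, it is the SE density $b\,u^{-c}x^{c-1}\exp\left[-\frac bc\left((x/u)^c-1\right)\right]$. (The prefactor $u^c$ in MPS is a misprint for $u^{-c}$.)
3. For $c<0$, the same expression has total mass $1-e^{-b/|c|}$. It defines a probability law if the missing mass is placed at $+\infty$.

### 2.2 Two log-likelihood ratios

Given a sample $x_1,\dots,x_N>u$, let $L(b,c)=\sum_i\log f(x_i\mid b,c)$ and

$$
W=2\Big[\sup_{b>0,\;c>0}L(b,c)-\sup_{b>0}L(b,0)\Big],\qquad
W^*=2\Big[\sup_{b>0,\;c\in\mathbb R}L(b,c)-\sup_{b>0}L(b,0)\Big]. \tag{2}
$$

Thus $W$ is the statistic in the statement of MPS, and $W^*$ is the one in their calculation. We write $\hat c$ for the value of $c$ at the unrestricted maximum.

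## 3 Does Wilks' statistic follow the $\chi^2$ law?

### 3.1 An identity for finite samples

Put

$$
y_i=\log\frac{x_i}{u},\qquad S_k=\frac1N\sum_{i=1}^N y_i^k,\qquad R=\max_i y_i,
$$

and

$$
m=\frac{S_2}{2S_1}-S_1,\qquad v=\frac{S_3}{3S_1}-\left(\frac{S_2}{2S_1}\right)^2. \tag{3}
$$

Appendix A shows that, for every sample whose values are not all equal,

$$
W^*=\frac{Nm^2}{v_1}\qquad\text{for some } v_1>0 \text{ with } |v_1-v|\le R\,|m|.
$$

Moreover, $W=W^*$ if $m<0$, and $W=0$ otherwise. The condition $m<0$, that is $S_2<2S_1^2$, is the criterion for a positive fitted exponent given in Appendix A.2 of MPS. It is derived again in our proof.

### 3.2 The limit under the Pareto hypothesis

For a Pareto sample, rescale the $y_i$ so that they are standard exponential. Then $\sqrt N\,m$ is asymptotically standard normal, $v$ tends to $1$, and $R$ is only of order $\log N$. Hence $W^*$ has a $\chi^2_1$ limit, while $W$ equals $W^*$ about half of the time and vanishes otherwise.

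## 4 Discussion and Conclusions

### 4.1 What makes the proof simpler?

The argument of MPS needs the consistency of $\hat c$, series expansions, and bounds on their remainders at a random point. The convexity method avoids a separate consistency proof. It still needs a local expansion with a remainder estimate, a lemma turning pointwise convergence of random convex functions into uniform convergence, and a lemma on the nearness of minimizers. The limiting quadratic form must then be optimized under each hypothesis.

None of these steps appears in Appendix A. The reason is that the variation of the curvature between $0$ and $\hat c$ is bounded by $R$ times the variation of the slope. The slope goes from $m$ to $0$, so its variation is known without locating $\hat c$. The only limit theorems used are the law of large numbers, the one-dimensional central limit theorem and Slutsky's lemma.

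### 4.2 Implications for tests on returns

For an observed $W>0$, the asymptotic tail probability is half of that given by the $\chi^2_1$ law. The critical value at the 5% level is therefore $2.71$ rather than $3.84$, and the calibration of MPS is conservative for independent data.

Four entries in their table comparing the Pareto and SE models lie between these two values. One is $3.03$, for the negative Nasdaq tail at the 95% quantile. The others are $3.70$, $3.48$ and $3.73$, for the positive Dow Jones tail at the 96%, 97% and 98% quantiles. These become nominal rejections of the Pareto law.

Both calibrations assume independence, which returns do not satisfy. The identity of Section 3.1 is deterministic, so it remains valid for dependent data.

## Appendix A. Limit law of Wilks' statistic for the Pareto model against the SE model

We use the notation (1)–(3). We write $z_+=\max(z,0)$, and $\Rightarrow$ denotes convergence in distribution.

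**Theorem.**

*(i) Let $x_1,\dots,x_N>u$ be not all equal. Then $\hat c$ exists and is unique, and there are positive numbers $v_1,v_2$ with $|v_j-v|\le R|m|$ such that*

$$
W^*=\frac{Nm^2}{v_1},\qquad W=\frac{N(-m)_+^2}{v_1},\qquad \hat c=-\frac{m}{v_2}. \tag{4}
$$

*(ii) Let $x_1,x_2,\dots$ be independent with the Pareto density $f(\cdot\mid\beta,0)$, where $\beta>0$, and let $Z$ be standard normal. As $N\to\infty$,*

$$
\left(W^*,\;W,\;\sqrt N\,\hat c/\beta\right)\Rightarrow\left(Z^2,\;Z_+^2,\;Z\right). \tag{5}
$$

*In particular, $W^*\Rightarrow\chi^2_1$ and $W\Rightarrow\frac12\delta_0+\frac12\chi^2_1$. Furthermore, $\Pr\{W=0\}\to\frac12$, and the law of $W$ given $W>0$ tends to $\chi^2_1$.*

**Proof.**

*Step 1: the likelihood ratio as a cumulant generating function.* Keep the sample fixed, and consider the probability density

$$
p(t)=\frac{\#\{i: y_i>t\}}{NS_1},\qquad 0\le t\le R.
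$$

Averages with respect to $p$ are given by

$$
\langle g(t)\rangle=\frac1{NS_1}\sum_{i=1}^N\int_0^{y_i}g(t)\,dt. \tag{6}
$$

By (1),

$$
L(b,c)=N\left[\log b+cS_1-bS_1\langle e^{ct}\rangle\right]-\sum_i\log x_i .
$$

The maximum over $b$ is reached at $1/b=S_1\langle e^{ct}\rangle$. Therefore

$$
\sup_bL(b,c)-\sup_bL(b,0)=-NK(c),\qquad\text{where }K(c)=\log\left\langle e^{c(t-S_1)}\right\rangle. \tag{7}
$$

Since $p$ has bounded support, we may differentiate under the integral. This shows that $K'(c)+S_1$, $K''(c)$ and $K'''(c)$ are the mean, the variance and the third central moment of the density proportional to $e^{ct}p(t)$. That density is carried by $[0,R]$, so deviations from its mean are at most $R$ in absolute value. Hence

$$
K''>0,\qquad |K'''|\le R\,K''. \tag{8}
$$

Formula (6) gives $\langle t\rangle=S_2/(2S_1)$ and $\langle t^2\rangle=S_3/(3S_1)$, so that

$$
K(0)=0,\qquad K'(0)=m,\qquad K''(0)=v.
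$$

*Step 2: the mean value theorem.* Since $0<S_1<R$, the variable $t-S_1$ takes both signs with positive probability under $p$. Thus $K(c)\to+\infty$ as $c\to\pm\infty$. Being strictly convex, $K$ has a unique minimizer $\hat c$. It satisfies $K'(\hat c)=0$ and has the sign of $-m$.

By (7), $W^*=-2NK(\hat c)$. If $m<0$, then $\hat c>0$ and $W=W^*$. If $m\ge0$, then $K$ increases on $[0,\infty)$ and $W=0$.

When $m=0$, (4) holds with $v_1=v_2=v$. Suppose $m\ne0$. The derivative $K'$ does not vanish strictly between $0$ and $\hat c$. Apply Cauchy's mean value theorem to the pair $(K')^2$, $K$, and the ordinary mean value theorem to $K'$. We obtain points $\xi_1,\xi_2$ of that interval with

$$
\frac{m^2}{-K(\hat c)}=\frac{2K'(\xi_1)K''(\xi_1)}{K'(\xi_1)}=2K''(\xi_1),\qquad \frac{-m}{\hat c}=K''(\xi_2).
$$

This is (4) with $v_j=K''(\xi_j)$. By (8),

$$
|v_j-v|=\left|\int_0^{\xi_j}K'''(c)\,dc\right|\le R\left|\int_0^{\hat c}K''(c)\,dc\right|=R\,|m|,
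$$

which proves (i).

*Step 3: the limit.* Under the Pareto law, the $y_i$ are independent exponential variables of rate $\beta$, and (i) applies almost surely for $N\ge2$. Replacing each $y_i$ by $\beta y_i$ replaces $K(c)$ by $K(\beta c)$. This leaves $W$ and $W^*$ unchanged and turns $\hat c$ into $\hat c/\beta$. We may thus take $\beta=1$, so that $\mathrm E\,y_i^k=k!$.

By the law of large numbers, $S_k\to k!$, and so $v\to2-1=1$. Next, (3) gives

$$
-2S_1m=2S_1^2-S_2=\frac1N\sum_{i=1}^N\left(4y_i-y_i^2-2\right)+2(S_1-1)^2 .
$$

The summands have mean $0$ and variance

$$
\mathrm E\left(y^4-8y^3+20y^2-16y+4\right)=24-48+40-16+4=4 .
$$

The term $2(S_1-1)^2$ has expectation $2/N$, so it tends to $0$ in probability even after multiplication by $\sqrt N$. The central limit theorem and Slutsky's lemma yield

$$
Z_N:=-\sqrt N\,m\Rightarrow Z .
$$

Finally, $\Pr\{R>2\log N\}\le N e^{-2\log N}=1/N$. Hence $R|m|=|Z_N|\,R/\sqrt N\to0$ and $v_1,v_2\to1$, all in probability. By (4),

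$$
\left(W^*,\;W,\;\sqrt N\,\hat c\right)=\left(\frac{Z_N^2}{v_1},\;\frac{(Z_N)_+^2}{v_1},\;\frac{Z_N}{v_2}\right),
$$

and (5) follows from Slutsky's lemma.

The event $\{W>0\}$ equals $\{Z_N>0\}$, so its probability tends to $\frac12$. For every $w>0$, it follows that

$$
\Pr\{W>w\mid W>0\}\to2\Pr\{Z>\sqrt w\}=\Pr\{Z^2>w\}. \qquad\blacksquare
$$

## References

Andersen, P. K. and R. D. Gill (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 384–414. arXiv:0910.4627.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Cox, D. R. (1962). *Renewal Theory*. Methuen, London.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

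Laherrère, J. and D. Sornette (1998). Stretched exponential distributions in nature and economy: "fat tails" with characteristic scales. *European Physical Journal B* 2, 525–539.

Liu, L. and Z. Harchaoui (2023). Confidence sets under generalized self-concordance. arXiv:2301.00260.

Malevergne, Y., V. Pisarenko and D. Sornette (2003). Empirical distributions of log-returns: between the stretched exponential and the power law? arXiv:physics/0305089.

Malevergne, Y., V. Pisarenko and D. Sornette (2005). Empirical distributions of stock returns: between the stretched exponential and the power law? *Quantitative Finance* 5, 379–401.

Ostrovskii, D. and F. Bach (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics* 15, 326–391. arXiv:1810.06838.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Annals of Statistics* 18, 90–120.

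Self, S. G. and K.-Y. Liang (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* 82, 605–610.

Vu, H. T. V. and S. Zhou (1997). Generalization of likelihood ratio tests under nonstandard conditions. *Annals of Statistics* 25, 897–916.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* 61, 439–447.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics* 9, 60–62.
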